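# A short proof of convergence for online drift estimation of jump-diffusion processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Bhudisaksang and Cartea (2021) on stochastic gradient descent in continuous time for the drift of an ergodic jump-diffusion: along the estimator, the gradient of the objective function tends to zero almost surely. We split time into deterministic windows that carry equal amounts of learning rate, and we freeze the parameter in each window. A covariance bound shows that the endpoints of the windows follow an inexact gradient descent with constant step, and one descent inequality gives both stability and convergence. The proof uses no Poisson equation, no extension of Itô's formula, no moment bounds for the estimator, and no cycles of stopping times. It holds under weaker assumptions than the original.

**Keywords:** SGDCT, online estimation, jump-diffusion, time windows, inexact gradient descent.

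## 1. Introduction

An online estimator learns the parameters of a model while the data arrive. When the data are the path of a Markov process, the estimate and the observations are dependent, and this dependence is the main obstacle to a proof of convergence. Here, the observed process $X$ takes values in $\mathbb R^n$ and solves

$$
dX_t=b(X_t,\theta^*)\,dt+\sigma(X_t)\,dB_t+\int_{\mathbb R^r}\xi(X_{t-},z)\,\tilde\mu(dt,dz). \tag{1.1}
$$

The parameter $\theta^*\in\mathbb R^d$ is unknown, $B$ is an $m$-dimensional Brownian motion, and $\tilde\mu$ is the compensated version of an independent Poisson random measure $\mu$ with intensity $dt\,\nu(dz)$. Write $a=\sigma\sigma^\top$, let $\pi$ be the invariant law of $X$, and set

$$
g(x,\theta)=\tfrac12\big|a(x)^{-1/2}\big(b(x,\theta)-b(x,\theta^*)\big)\big|^2,\qquad \bar g(\theta)=\int g(x,\theta)\,\pi(dx). \tag{1.2}
$$

Stochastic gradient descent in continuous time (SGDCT), with learning rate $\beta_t$, is the estimator

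$$
d\theta_t=\beta_t\,\nabla_\theta b(X_{t-},\theta_{t-})\,a(X_{t-})^{-1}\big(dX_t-b(X_t,\theta_t)\,dt\big), \tag{1.3}
$$

where $\nabla_\theta b$ is a $d\times n$ matrix. The main result of Bhudisaksang and Cartea (2021), henceforth BC, is that $|\nabla\bar g(\theta_t)|\to0$ almost surely. We follow the numbering of the version of BC in which this is Theorem 2.20.

Our argument is as follows. Fix a small $h>0$ and define $t_k$ by $\int_0^{t_k}\beta_s\,ds=kh$. On the window $[t_k,t_{k+1}]$, replace $\theta_s$ by $\theta_{t_k}$ in the drift of the estimator. This gives

$$
\theta_{t_{k+1}}=\theta_{t_k}-h\nabla\bar g(\theta_{t_k})+e_k,\qquad |e_k|\le\tfrac13h\,|\nabla\bar g(\theta_{t_k})|+\tfrac43\varepsilon_k \tag{1.4}
$$

for large $k$. The noise $\varepsilon_k$ comes from a martingale and from an ergodic average with a frozen parameter, so its second moment is easy to bound. The remaining error is at most a third of the gradient step, which is too small to prevent descent.

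Earlier proofs for SGDCT average $\nabla_\theta g(X_s,\theta_s)$ while the parameter moves. For diffusions, Sirignano and Spiliopoulos (2017, 2020) do so with a Poisson equation, in the tradition of Métivier and Priouret (1984), and conclude with the stopping-time cycles of Bertsekas and Tsitsiklis (2000). Surace and Pfister (2019) and Wang and Sirignano (2022) follow the same route in other models. With jumps, the Poisson equation is non-local. BC therefore construct a weak solution, prove that it is locally Lipschitz, and derive a martingale representation and an extended Itô formula for it. They also need a comparison theorem to bound the moments of $\theta_t$. None of these steps is needed below.

Our tools come from discrete-time stochastic approximation. Windows of constant total step size are classical in the ODE method, see Kushner and Yin (2003), and Tadić (2015) uses them for gradient algorithms, treating Markovian noise through a Poisson equation. The argument closest to ours is that of Qiu, Ma and Milzarek (2024), who combine square-summable window errors with an approximate descent inequality when the noise is a martingale difference with bounded variance. Qian et al. (2026) use shrinking windows for contractive algorithms with uniformly mixing Markovian noise. Bounding the noise by the objective function goes back at least to Polyak and Tsypkin (1973), and our summation of the descent inequality is the deterministic case of the lemma of Robbins and Siegmund (1971).

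Our contribution is to make the window argument work for (1.3), where the noise is correlated and is unbounded in both $x$ and $\theta$. Two choices keep the proof short. We measure errors within a window in mean square, which avoids maximal inequalities and Gronwall's lemma. We also divide the noise by $(1+\bar g)^{1/2}$, which avoids a separate proof of stability. Beyond standard stochastic calculus, the only input is the exponential ergodicity of $X$, which BC also use and which we derive from two classical theorems.

Section 2 states the conditions and proves the theorem. Section 3 applies it to the two examples in BC, and Section 4 concludes. Appendix A proves the ergodicity of $X$.

## 2. Online recursive estimator

We work with a filtration $(\mathcal F_t)$ that satisfies the usual conditions and for which $B$ is a Brownian motion and $\mu$ is a Poisson measure. The initial values $X_0$ and $\theta_0$ are fixed, and $(\theta_t)_{t\ge0}$ is an adapted càdlàg solution of (1.3). Random initial values are handled by conditioning on $\mathcal F_0$.

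We write $P_t$ for the transition semigroup of $X$, $\pi(f)=\int f\,d\pi$, and $V_p(x)=1+|x|^p$. The letters $C$ and $c$ denote positive deterministic constants that may change from line to line.

### 2.1. Main result and conditions

The main result, Theorem 2.11, is that $|\nabla\bar g(\theta_t)|\to0$ almost surely under the following conditions.

**Condition 2.1.** The maps $\sigma$ and $\xi$ are globally Lipschitz, and $b(\cdot,\theta^*)$ is locally Lipschitz.

**Condition 2.2.**

(i) $\int(1+|z|^p)\,\nu(dz)<\infty$ for every $p>0$.

(ii) $\langle x,b(x,\theta^*)\rangle\le-c|x|^2$ for all large $|x|$.

(iii) For each $z$, $|\xi(x,z)|=o(|x|)$ as $|x|\to\infty$.

(iv) $\sigma$ is bounded, and $a(x)\ge cI$ for all $x$.

These two conditions imply that $\pi$ exists, see Lemma 2.6.

**Condition 2.3.** The learning rate is a positive Borel function with $\int_0^\infty\beta_t\,dt=\infty$ and $\int_0^\infty\beta_t^2\,dt<\infty$.

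**Condition 2.4.** The map $b$ is Borel and twice differentiable in $\theta$. For some $q\ge2$ and all $x,\theta$,

$$
|\nabla_\theta^2g(x,\theta)|+|\nabla_\theta b(x,\theta)|\le C\,V_q(x).
$$

**Condition 2.5.** There are $\kappa_0>0$ and $R\ge0$ such that

$$
\int\langle\nabla_\theta g(x,\theta),\theta\rangle\,\pi(dx)\ge\kappa_0|\theta|^2\qquad\text{for }|\theta|\ge R.
$$

The assumptions of BC imply ours. Conditions 2.1, 2.2, 2.3 and 2.4 are contained in their Conditions 2.1, 2.3, 2.4 and 2.5, respectively. BC write the non-degeneracy of $\sigma$ entry by entry and use it as uniform ellipticity (see their Appendix A.2), which is how we state it in (iv).

Their Condition 2.6 requires $\langle\nabla_\theta g(x,\theta),\theta\rangle\ge\kappa(x)|\theta|^2$ for a positive function $\kappa$, and integration against $\pi$ gives Condition 2.5. If their inequality is imposed for every $\theta$, it forces $\theta^*=0$, because $\nabla_\theta g(x,\theta^*)=0$. Sirignano and Spiliopoulos (2020) impose it only for $|\theta|\ge R$. Condition 2.5 covers both readings.

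We do not use the density and support assumptions in Condition 2.2 of BC. Nor do we use their further requirements on $\beta$, their differentiability in $x$, their bound on the third derivative of $g$, or the rest of their Condition 2.6.

### 2.2. Ergodicity and preliminary bounds

The first lemma concerns only the process $X$. Results of this kind are well known, see Masuda (2007).

**Lemma 2.6. Ergodicity of the process $X$.** *Under Conditions 2.1 and 2.2, $X$ has a unique invariant law $\pi$. For each $p\ge2$, we have $\pi(V_p)<\infty$ and $\sup_t\mathbb E\,V_p(X_t)<\infty$, and there are $C,c>0$ such that*

$$
|P_tf(x)-\pi(f)|\le Ce^{-ct}\,V_p(x) \tag{2.1}
$$

*for all $t\ge0$, all $x$, and all Borel $f$ with $|f|\le V_p$.*

The proof is in Appendix A.1. In the rest of this section, Conditions 2.1 to 2.5 are in force. The next lemma is the usual covariance bound for ergodic averages.

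**Lemma 2.7. Averaging with a frozen parameter.** *Let $f(x,\theta)$ be a scalar or vector Borel function with $|f(x,\theta)|\le CV_p(x)$ for some $p\ge2$, and let $\bar f(\theta)=\pi(f(\cdot,\theta))$. Then, for all $0\le u\le t$,*

$$
\mathbb E\left|\int_u^t\beta_s\big(f(X_s,\theta_u)-\bar f(\theta_u)\big)\,ds\right|^2\le C\int_u^t\beta_s^2\,ds,
$$

*where $C$ does not depend on $u$ or $t$.*

**Proof.** Let $Y_s=f(X_s,\theta_u)-\bar f(\theta_u)$, so that $|Y_s|\le CV_p(X_s)$. For $u\le s\le s'$, the variable $\theta_u$ is $\mathcal F_s$-measurable. The Markov property and (2.1) therefore give

$$
\big|\mathbb E[Y_{s'}\mid\mathcal F_s]\big|\le Ce^{-c(s'-s)}V_p(X_s).
$$

Since $\sup_s\mathbb E\,V_p(X_s)^2<\infty$, it follows that $|\mathbb E\langle Y_s,Y_{s'}\rangle|\le Ce^{-c|s'-s|}$ for all $s,s'\ge u$. Multiply by $\beta_s\beta_{s'}\le(\beta_s^2+\beta_{s'}^2)/2$ and integrate over $[u,t]^2$. $\square$

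Set $U=1+\bar g\ge1$.

**Lemma 2.8. Bounds on the gradient.** *There is a positive constant multiple $W$ of $V_q$ such that, for all $x,\theta,\theta'$,*

$$
|\nabla_\theta g(x,\theta)-\nabla_\theta g(x,\theta')|\le W(x)\,|\theta-\theta'|,\qquad |\nabla_\theta g(x,\theta)|\le W(x)\sqrt{U(\theta)}. \tag{2.2}
$$

*Moreover, $\nabla\bar g(\theta)=\pi(\nabla_\theta g(\cdot,\theta))$, and $\nabla\bar g$ is Lipschitz with constant $\ell:=2\,\pi(W^2)^{1/2}$. In particular,*

$$
U(\theta+y)\le U(\theta)+\langle\nabla\bar g(\theta),y\rangle+\tfrac\ell2|y|^2. \tag{2.3}
$$

**Proof.** Condition 2.4 gives the first bound in (2.2). Both $g$ and $\nabla_\theta g$ vanish at $\theta^*$, so

$$
|\nabla_\theta g(x,\theta)|\le CV_q(x)\,|\theta-\theta^*|.
$$

Hence $\bar g$ is finite and can be differentiated under the integral sign. Integrate Condition 2.5 along rays and use $\bar g\ge0$ to obtain $\bar g(\theta)\ge\kappa_0(|\theta|^2-R^2)/2$. Thus $|\theta-\theta^*|^2\le CU(\theta)$, and the second bound in (2.2) follows after enlarging $W$. Finally, the first bound shows that $\nabla\bar g$ is Lipschitz with constant $\pi(W)\le\ell$, which implies (2.3). $\square$

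Next, substitute (1.1) into (1.3) to write

$$
\theta_t=\theta_0-\int_0^t\beta_s\nabla_\theta g(X_s,\theta_s)\,ds+M_t, \tag{2.4}
$$

where $M_0=0$ and

$$
dM_t=\beta_t\nabla_\theta b(X_{t-},\theta_{t-})\,a(X_{t-})^{-1}\Big(\sigma(X_t)\,dB_t+\int\xi(X_{t-},z)\,\tilde\mu(dt,dz)\Big).
$$

The matrices $\sigma$ and $a^{-1}$ are bounded, $|\nabla_\theta b|\le CV_q$, and $|\xi(x,z)|\le C(1+|x|+|z|)$. By the Itô isometry and the moment bounds for $X$ and $\nu$,

$$
\mathbb E|M_t-M_u|^2\le C\int_u^t\beta_s^2\,ds. \tag{2.5}
$$

Thus $M$ is an $L^2$-bounded martingale, and it converges almost surely.

### 2.3. Convergence of the deviation term

Fix $0<h\le1/(4\ell)$. By Condition 2.3, the equations $\int_0^{t_k}\beta_s\,ds=kh$ define deterministic times $t_k\uparrow\infty$. Set

$$
I_k=[t_k,t_{k+1}],\qquad v_k=\nabla\bar g(\theta_{t_k}),\qquad U_k=U(\theta_{t_k}),\qquad \|y\|_k^2=\frac1h\int_{I_k}\beta_s|y_s|^2\,ds.
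$$

Note that $\|\cdot\|_k$ is the $L^2$ norm of a probability measure on $I_k$. For $t\in I_k$, define the deviation term with frozen parameter,

$$
\Gamma_k(t)=M_t-M_{t_k}-\int_{t_k}^t\beta_s\big(\nabla_\theta g(X_s,\theta_{t_k})-v_k\big)\,ds,
$$

and let $\varepsilon_k=|\Gamma_k(t_{k+1})|+\|\Gamma_k\|_k$.

**Proposition 2.9. Square summability of the deviations.** *Almost surely,*

$$
\sum_k\frac{\varepsilon_k^2}{U_k}<\infty\qquad\text{and}\qquad\|W(X)\|_k\le\ell\quad\text{for all large }k. \tag{2.6}
$$

**Proof.** By (2.2), Lemma 2.7 applies to $f=\nabla_\theta g/\sqrt U$. Together with (2.5) and $U_k\ge1$, it gives

$$
\mathbb E\big[|\Gamma_k(t)|^2/U_k\big]\le C\int_{I_k}\beta_s^2\,ds\qquad\text{for each }t\in I_k.
$$

Use this bound at $t=t_{k+1}$, and also average it over $I_k$ with weight $\beta_t/h$. We obtain $\mathbb E[\varepsilon_k^2/U_k]\le C\int_{I_k}\beta_s^2\,ds$, which is summable in $k$. This proves the first claim.

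Lemma 2.7 with $f=W^2$ gives

$$
\mathbb E\sum_k\big(\|W(X)\|_k^2-\pi(W^2)\big)^2\le\frac C{h^2}\int_0^\infty\beta_s^2\,ds<\infty.
$$

Therefore $\|W(X)\|_k\to\ell/2$ almost surely. $\square$

### 2.4. Convergence of jump SGDCT

The rest of the proof is pathwise. The cost of freezing the parameter on $I_k$ is measured by

$$
D_k=\int_{I_k}\beta_s\,W(X_s)\,|\theta_s-\theta_{t_k}|\,ds,
$$

which is finite because càdlàg paths are locally bounded.

**Lemma 2.10. Descent along the windows.** *On the event (2.6), the sequence $U_k$ is bounded, $v_k\to0$, and $D_k\to0$.*

**Proof.** By (2.4) and the first bound in (2.2),

$$
\Big|\theta_t-\theta_{t_k}+v_k\int_{t_k}^t\beta_s\,ds\Big|\le|\Gamma_k(t)|+D_k,\qquad t\in I_k. \tag{2.7}
$$

Let $k$ be large enough that $\|W(X)\|_k\le\ell$. The Cauchy–Schwarz inequality, (2.7), and $h\ell\le1/4$ give

$$
D_k\le h\ell\,\|\theta-\theta_{t_k}\|_k\le\tfrac14\big(h|v_k|+\varepsilon_k+D_k\big),
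$$

and hence

$$
D_k\le\tfrac13\big(h|v_k|+\varepsilon_k\big). \tag{2.8}
$$

Write $\theta_{t_{k+1}}-\theta_{t_k}=-hv_k+e_k$. By (2.7) at $t=t_{k+1}$ and (2.8), we have $|e_k|\le\frac13h|v_k|+\frac43\varepsilon_k$, which is (1.4). Thus $|e_k|^2\le\frac29h^2|v_k|^2+\frac{32}9\varepsilon_k^2$. Now use (2.3) and $\ell\le1/h$:

$$
\begin{aligned}
U_{k+1}&\le U_k+\langle v_k,e_k-hv_k\rangle+\frac1{2h}|e_k-hv_k|^2\\
&=U_k-\frac h2|v_k|^2+\frac1{2h}|e_k|^2\\
&\le U_k-\frac h3|v_k|^2+\frac2h\varepsilon_k^2.
\end{aligned} \tag{2.9}
$$

In particular, $U_{k+1}\le U_k\big(1+2\varepsilon_k^2/(hU_k)\big)$. The product of these factors converges by (2.6), so $U_k$ is bounded. Then (2.6) gives $\sum_k\varepsilon_k^2<\infty$, and summing (2.9) gives $\sum_k|v_k|^2<\infty$. Finally, $D_k\to0$ by (2.8). $\square$

It remains to pass from the times $t_k$ to all times.

**Theorem 2.11. Convergence of the gradient.** *Under Conditions 2.1 to 2.5, the estimator (1.3) satisfies*

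$$
\lim_{t\to\infty}|\nabla\bar g(\theta_t)|=0\qquad\text{almost surely.}
$$

**Proof.** Fix $h\le1/(4\ell)$ and work on the event of probability one where (2.6) holds and $M$ converges. Let $\delta_k=\sup_{t\in I_k}|\theta_t-\theta_{t_k}|$. By (2.2),

$$
|\nabla_\theta g(X_s,\theta_s)|\le W(X_s)\big(\sqrt{U_k}+|\theta_s-\theta_{t_k}|\big).
$$

Hence (2.4) and Lemma 2.10 give, for large $k$,

$$
\delta_k\le h\ell\sqrt{U_k}+D_k+\sup_{t\ge t_k}|M_t-M_{t_k}|=h\ell\sqrt{U_k}+o(1). \tag{2.10}
$$

The sequences $U_k$, $v_k$ and $\delta_k$ are therefore bounded, so (2.3) shows that $U^*:=\sup_{t\ge0}U(\theta_t)$ is finite. Since $|\nabla\bar g(\theta_t)|\le|v_k|+\ell\delta_k$ on $I_k$, we obtain

$$
\limsup_{t\to\infty}|\nabla\bar g(\theta_t)|\le h\,\ell^2\sqrt{U^*}\qquad\text{almost surely.}
$$

Neither the left-hand side nor $U^*$ depends on $h$. Let $h\downarrow0$ along a sequence. $\square$

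### 2.5. Alternative specification of the estimator

BC also consider an estimator that filters out the jumps, see their equation (2.78). It is obtained from (1.3) by replacing $dX_t$ with $dX_t-\int\xi(X_{t-},z)\,\tilde\mu(dt,dz)$.

**Corollary 2.12.** *Theorem 2.11 also holds for the estimator that filters out the jumps.*

**Proof.** This estimator satisfies (2.4) with the jump integral removed from $M$, and (2.5) still holds. These are the only properties of (1.3) that we used. $\square$

## 3. Examples

We apply the theorem to the two models that BC simulate. In both, $n=d=1$, $\theta^*>0$, $\sigma>0$ is constant, $\xi(x,z)=z$, and $\beta_t=1/(1+t)$. The finite measure $\nu$ has moments of all orders. By (A.2) below, $\pi$ is not a point mass.

### 3.1. Ornstein–Uhlenbeck-type process

Let $b(x,\theta)=-\theta x$. Conditions 2.1 to 2.4 are immediate, and $\nabla\bar g(\theta)=J(\theta-\theta^*)$ with $J=\sigma^{-2}\int x^2\,\pi(dx)>0$. Condition 2.5 holds with $R=2\theta^*$ and $\kappa_0=J/2$. Therefore $\theta_t\to\theta^*$ almost surely, with either raw or filtered data.

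### 3.2. Process with cubic drift

Let $b(x,\theta)=-\theta x^3$, which BC call the bimodal process. The same calculation, with $J=\sigma^{-2}\int x^6\,\pi(dx)$, gives $\theta_t\to\theta^*$ almost surely. Jumps of a fixed size are allowed, because we make no assumption on the support of $\nu$.

## 4. Conclusions and future research

We proved the convergence of SGDCT for jump-diffusions from one covariance bound and one descent inequality. The dynamics of $X$ enter only through the Markov property, Lemma 2.6, and the martingale bound (2.5), so the jumps require no separate analysis. The proof applies unchanged to other observation processes with these three properties.

We do use the fact that the dynamics of $X$ do not depend on the current estimate. It would be interesting to find an equally short argument for controlled or partially observed models, where the state or the filter does depend on it.

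## Appendix A

### A.1. Proof of Lemma 2.6

We follow the standard route and verify the two hypotheses of Harris' theorem, stated in Appendix A.2. Fix $p\ge2$ and let $V(x)=|x|^p$.

*Drift.* The generator $\mathcal A$ of (1.1) satisfies

$$
\begin{aligned}
\mathcal AV(x)={}&p|x|^{p-2}\langle x,b(x,\theta^*)\rangle+\tfrac12\operatorname{Tr}\big(a(x)\nabla^2V(x)\big)\\
&+\int\big[V(x+\xi(x,z))-V(x)-\langle\nabla V(x),\xi(x,z)\rangle\big]\,\nu(dz).
\end{aligned}
$$

For large $|x|$, the first term is at most $-c|x|^p$ and the second is $O(|x|^{p-2})$. After division by $|x|^p$, the integrand in the third term tends to zero for each $z$, by Condition 2.2(iii). It is also bounded by $C(1+|z|^p)$ for $|x|\ge1$, because $\xi$ is Lipschitz. By dominated convergence, the third term is $o(|x|^p)$. Since $\mathcal AV$ is locally bounded, $\mathcal AV\le-cV+C$ on $\mathbb R^n$.

By Condition 2.1, equation (1.1) has a unique strong solution up to explosion. Let $\tau_N$ be its exit time from the ball of radius $N$. Itô's formula gives

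$$
\mathbb E_x\big[e^{c(t\wedge\tau_N)}V(X_{t\wedge\tau_N})\big]\le V(x)+Ce^{ct}.
$$

This rules out explosion, so $X$ is a Markov process defined for all times. By Fatou's lemma,

$$
P_tV\le e^{-ct}V+C\qquad\text{for all }t\ge0. \tag{A.1}
$$

In particular, $\sup_t\mathbb E\,V_p(X_t)<\infty$.

*Minorisation.* Let $H$ be a closed ball of positive radius and let $O\supset H$ be an open ball. The event that $\mu$ has no atom during $[0,1]$ is independent of $B$ and has probability $e^{-\nu(\mathbb R^r)}>0$. On this event, until time $1$ or its exit from $O$, the process $X$ coincides with the diffusion that has coefficient $\sigma$ and locally Lipschitz drift

$$
b_0(x)=b(x,\theta^*)-\int\xi(x,z)\,\nu(dz).
$$

By Theorem A.2, the killed density $p^O$ of this diffusion has a positive minimum on $H\times H$. Thus, for all $x\in H$ and Borel sets $A$,

$$
P_1(x,A)\ge e^{-\nu(\mathbb R^r)}\int_{A\cap H}p^O(x,y)\,dy\ge c_H\operatorname{Leb}(A\cap H),\qquad c_H>0. \tag{A.2}
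$$

*Conclusion.* The sublevel sets of $V$ are closed balls, so (A.1) and (A.2) allow us to apply Theorem A.1 to $P_1$. Let $\pi$ be its unique invariant law, which does not depend on $p$. For each $t$, the law $\pi P_t$ is also invariant for $P_1$, so it equals $\pi$. Hence $\pi$ is the unique invariant law of $X$, and $\pi(V_p)<\infty$.

Finally, let $|f|\le V_p$ and write $t=j+s$, with $j$ an integer and $s\in[0,1)$. By Theorem A.1 and (A.1),

$$
|P_tf-\pi(f)|\le P_s\big|P_jf-\pi(f)\big|\le C\rho^jP_sV_p\le Ce^{-ct}V_p.\qquad\square
$$

### A.2. Two classical theorems

The first is Harris' theorem, in the form of Theorems 1.2 and 3.2 in Hairer and Mattingly (2011).

**Theorem A.1.** *Let $P$ be a Markov kernel and let $V\ge0$ be a finite measurable function with $PV\le\gamma V+K$, where $\gamma\in(0,1)$ and $K\ge0$. Suppose that, for some $S>2K/(1-\gamma)$, some $\alpha\in(0,1)$, and some probability measure $\eta$, we have $P(x,\cdot)\ge\alpha\eta$ whenever $V(x)\le S$. Then $P$ has a unique invariant law $\pi$, and $\pi(V)<\infty$. Moreover, there are $C>0$ and $\rho\in(0,1)$ such that*

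$$
|P^jf-\pi(f)|\le C\rho^j(1+V)
$$

*for all integers $j\ge0$ and all measurable $f$ with $|f|\le1+V$.*

The second is the positivity of the Dirichlet Green function of a uniformly parabolic operator. See Chapter 3, Section 7 of Friedman (1964), and Riahi (2007) for two-sided bounds.

**Theorem A.2.** *Let $O\subset\mathbb R^n$ be an open ball. Let $b_0$ and $\sigma$ be Lipschitz on $\overline O$, with $\sigma\sigma^\top\ge cI$ there. The diffusion $dY_t=b_0(Y_t)\,dt+\sigma(Y_t)\,dB_t$, killed on leaving $O$, has a transition density $p^O(x,y)$ at time $1$ that is continuous and strictly positive on $O\times O$.*
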